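# Polyadic Decompositions with Two Toeplitz Matrix Factors beyond the Generic Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many terms a polyadic decomposition of a complex $I\times J\times K$ tensor can have and remain unique, if the first two matrix factors are required to be Toeplitz but are not banded. For $10\le K\le\min(I,J)$ we prove that a generic tensor needs exactly $\lceil (IJK-I-J+4)/(K+2)\rceil$ such terms. Generic decompositions with fewer terms are essentially unique among those with the same structure and length. For $n\times n\times n$ tensors with $n\ge10$, generic uniqueness holds if and only if there are at most $(n-1)^2$ terms, about three times the generic tensor rank. From exact data, linear algebra recovers generic decompositions with up to $\frac{3-\sqrt5}{2}n^2-O(n)$ terms, which also exceeds the generic rank for large $n$. Finally, we determine when the usual linear relaxation of the two Toeplitz constraints is exact.

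*Keywords:* Tensors, polyadic decomposition, Toeplitz matrices, Hankel matrices, generic uniqueness, generic rank.

## 1. Introduction

Tensor decompositions with Toeplitz or Hankel matrix factors arise in the blind identification of convolutive systems. Sørensen and Comon [9] showed that banded factors of this kind can be identified from the column space of a matrix unfolding. For third-order tensors, their conditions require that some factor has full column rank. They left open the non-banded case, as well as the effect of a relaxation in their method for two structured factors.

We remove both the bands and the rank assumption, and ask how far the Toeplitz structure alone can take us. A new term then costs only $K+2$ parameters instead of $I+J+K-2$. Uniqueness might therefore persist far above the generic rank, which for $n\times n\times n$ tensors is $\lceil n^3/(3n-2)\rceil$ when $n\ne3$ [7].

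We prove that it does. Let $R$ be the number of terms. For $I,J,K\ge10$ and $R\le(I-1)(J-1)$, the structured decomposition is generically unique whenever it has fewer parameters than the tensor has entries. The restriction on $R$ is automatic when $K\le\min(I,J)$. For $n\times n\times n$ tensors with $n\ge10$ we also settle the case of equality, so that the threshold $(n-1)^2$ is exact. Without structure, this is the known threshold for $n\times n\times K$ tensors with $K\ge R$ [3]. Here $n$ slices suffice.

For unstructured cubic tensors, generic uniqueness is known almost up to the generic rank [2], and it cannot hold beyond it. Domanov and De Lathauwer [4] tested uniqueness conditions on two random Toeplitz factors. Those conditions certify the unconstrained decomposition and are subject to the same limit. Their result on structured factorizations [5] needs columns with independent parameters, whereas neighbouring Toeplitz columns share all entries but one. The closest work is by Van Eeghem, Sørensen and De Lathauwer [11], who gave a sufficient uniqueness condition and subspace algorithms for several block-Hankel factors. We are not aware of an earlier exact threshold or generic rank for the present model.

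Our algorithm uses existing ideas: the subspace method [8, 9], spatial smoothing [10], and the shift shared by several Hankel factors [11]. What we add is its range of validity. For comparison, generic unstructured cubic tensors can be decomposed in polynomial time up to rank $(2-\epsilon)n$ [6]. A Vandermonde factor allows a multiple of $n^2$ terms [10], but each of its columns has only one parameter.

Section 2 fixes the notation. Section 3 treats identification from the column space, and Section 4 contains the main results. Section 5 is about computation, and Section 6 concludes.

## 2. Notation

We work over $\mathbb C$, and indices start at $0$. Unit vectors are denoted by $\mathbf e_i$, and $\langle\cdot\rangle$ is the linear span. We write $\mathbf Y\parallel\mathbf Y'$ for proportional nonzero arrays. Orthogonality of matrices refers to the pairing $\sum_{i,j}Q_{ij}Y_{ij}$. The map $\pi_0$ deletes the last row and column of a matrix, and $\pi_1$ deletes the first row and column.

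### 2.1. Polyadic decompositions with two Hankel factors

Reversing the order of the terms turns Toeplitz factors into Hankel factors, so we use the latter. Let $x=(\alpha,\beta)\in\mathbb C^{I+R-1}\times\mathbb C^{J+R-1}$ and
$$\mathbf a_r=(\alpha_r,\dots,\alpha_{r+I-1})^T,\qquad \mathbf b_r=(\beta_r,\dots,\beta_{r+J-1})^T,\qquad \mathbf P_r=\mathbf a_r\mathbf b_r^T .$$
A *Hankel PD* with $R$ terms of a tensor $\mathcal T$ with slices $\mathbf T_k$ is an expression
$$\mathbf T_k=\sum_{r=0}^{R-1}c_{kr}\mathbf P_r,\qquad 0\le k<K, \tag{1}$$
where $\mathbf C=(c_{kr})$ is unstructured. We do not call it canonical, since $R$ may exceed the rank of $\mathcal T$. It is *essentially unique* if every Hankel PD of $\mathcal T$ with $R$ terms is a rescaling $(\lambda\alpha,\mu\beta,\mathbf C/(\lambda\mu))$.

The space $V=V(x)=\langle\mathbf P_0,\dots,\mathbf P_{R-1}\rangle$ is the column space of the Khatri-Rao product of the two Hankel factors. We have $\pi_1\mathbf P_r=\pi_0\mathbf P_{r+1}$. Put
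$$d=2R+I+J-4,\qquad q=IJ-R .$$
Then $x$ has $d+2$ entries. Modulo rescaling, (1) has $d+KR$ parameters, and $IJK-(d+KR)=Kq-d$.

*Reversal* reverses $\alpha$, $\beta$ and the columns of $\mathbf C$. It reverses the rows and columns of every slice and exchanges the roles of $\pi_0$ and $\pi_1$.

### 2.2. Generic parameters

Parameters are *generic* if they are algebraically independent over $\mathbb Q$. The properties we consider are constructible over $\mathbb Q$. Such a property holds generically if and only if it holds on a nonempty Zariski open set, and a nonempty Euclidean open set is enough. We write $\operatorname{td}(y\,|\,z)$ for the transcendence degree of $\mathbb Q(y,z)$ over $\mathbb Q(z)$.

Let $L_r=\{\mathbf u\mathbf b_r^T+\mathbf a_r\mathbf v^T\}$ be the tangent space to the rank-1 matrices at $\mathbf P_r$.

**Lemma 2.1.** *Let $x$ be generic, $I'\le I$ and $J'\le J$.*

*(a) A proper subspace of $\mathbb C^{I'}$ of dimension $s$ contains at most $s$ of the vectors $\mathbf a_r$ truncated to their first $I'$ entries. The same holds for the $\mathbf b_r$.*

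*(b) The leading $I'\times J'$ submatrices of the $\mathbf P_r$ span a space of dimension $\min(I'J',R)$.*

*(c) If $R\le(I-1)(J-1)+1$, then $V\cap L_r=\langle\mathbf P_r\rangle$ for all $r$.*

**Proof.** One example suffices. Following Bluestein's identity [1], take $\alpha_t=2^{t(t-1)/2}$ and $\beta_t=2^{It(t-1)/2}$. After diagonal scalings, $\mathbf a_r=(2^{ir})_i$ and $\mathbf b_r=(2^{Ijr})_j$. Thus $\mathbf P_r=(z_{ij}^r)$, with distinct positive nodes $z_{ij}=2^{i+Ij}$. All minors of a Vandermonde matrix with such nodes are nonzero, which gives (a) and (b).

For (c), apply $(y_i)\mapsto(y_{i+1}-2^ry_i)$ in the first mode and $(y_j)\mapsto(y_{j+1}-2^{Ir}y_j)$ in the second. This annihilates $L_r$. For $s\ne r$ it sends $\mathbf P_s$ to a nonzero multiple of $\pi_0\mathbf P_s$, and these $R-1$ matrices are independent. ∎

**Lemma 2.2.** *Suppose that at $x^\circ$ the $\mathbf P_s$ are independent and $V\cap L_r=\langle\mathbf P_r\rangle$. Then $\mathbf P_r(x^\circ)$ has a neighbourhood in which, for all $x$ near $x^\circ$, the only rank-1 matrices of $V(x)$ are multiples of $\mathbf P_r(x)$.*

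**Proof.** Restrict local equations of the rank-1 matrices to $\mathbf P_r(x)+\sum_{s\ne r}\gamma_s\mathbf P_s(x)$. They vanish at $\gamma=0$ for every $x$, and their Jacobian in $\gamma$ is injective at $(x^\circ,0)$. Apply the implicit function theorem. ∎

## 3. Uniqueness of Two Hankel Factors with a Given Column Space

**Proposition 3.1.** *Let $I,J\ge3$ and $R\le(I-1)(J-1)$, and let $x$ be generic. If $V(x')=V(x)$, then $\alpha'\parallel\alpha$ and $\beta'\parallel\beta$.*

**Proof.** A *chain* is a tuple $(\mathbf Y_0,\dots,\mathbf Y_{R-1})$ of rank-1 matrices in $V$ such that $\pi_1\mathbf Y_r$ and $\pi_0\mathbf Y_{r+1}$ are linearly dependent for all $r<R-1$. We first show that every chain contains a multiple of $\mathbf P_{R-1}$.

Consider the banded point $x^\circ$ with $\alpha_t=\tau^{t^2}$ and $\beta_t=\tau^{(I-1)t^2}$ for $t<R$, and all later entries zero. Number the entries of $\pi_0\mathbf P_r$ by $l=i+(I-1)j$ and keep those with $l<R$. Up to row and column scalings, the resulting $R\times R$ matrix has entries $\tau^{2lr}$ or $0$. The permutation $r=R-1-l$ avoids the zeros, because $i,j\le l$. It is also the unique minimizer of $\sum lr$. The determinant is therefore a nonzero polynomial in $\tau$. Fix $\tau\neq0$ such that $\pi_0$ is injective on $V(x^\circ)$.

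At $x^\circ$ we have $\mathbf P_{R-1}\parallel\mathbf e_0\mathbf e_0^T$. Hence $\pi_1=\pi_0\Theta$ on $V(x^\circ)$, where $\Theta\mathbf P_r=\mathbf P_{r+1}$ for $r<R-1$ and $\Theta\mathbf P_{R-1}=0$. Every chain satisfies $\Theta\mathbf Y_r\in\langle\mathbf Y_{r+1}\rangle$. Since $\Theta^R=0$, one of its members lies in $\ker\Theta=\langle\mathbf P_{R-1}\rangle$.

Moreover $L_{R-1}=\ker\pi_1$ at $x^\circ$, so Lemma 2.2 applies with $r=R-1$. As $x\to x^\circ$, normalized chains accumulate only at chains for $x^\circ$. For all $x$ near $x^\circ$, every chain thus contains a multiple of $\mathbf P_{R-1}(x)$. The same then holds for generic $x$. By reversal, every chain also contains a multiple of $\mathbf P_0$.

Now let $x$ be generic. By Lemma 2.1(b) and reversal, $\pi_0$ and $\pi_1$ are injective on $V$. The matrices $\mathbf Y_r=\mathbf P_r(x')$ form a chain, so $\mathbf Y_s\parallel\mathbf P_{R-1}$ for some $s$.

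If $s<R-1$, then $(\mathbf P_1,\dots,\mathbf P_{R-1},\mathbf Y_{s+1})$ is a chain, which forces $\mathbf Y_{s+1}\parallel\mathbf P_0$. This gives $\pi_0\mathbf P_0\parallel\pi_1\mathbf P_{R-1}$ and hence $(\alpha_0,\alpha_1)\parallel(\alpha_R,\alpha_{R+1})$, a contradiction.

So $s=R-1$. The injectivity of $\pi_1$ now gives $\mathbf Y_r\parallel\mathbf P_r$ for all $r$, by downward induction. Consecutive windows overlap, and the result follows. ∎

## 4. Uniqueness and the Generic Number of Terms

When $K<R$, the slices span only part of $V$, and a second decomposition may have a different space $V'$. Suppose that $V\cap V'$ has codimension $p$ in $V$. Placing $K$ slices in this intersection imposes $Kp$ conditions. We show that, unless $V+V'$ is the whole space, the competitors have too few parameters to meet them. As in Terracini's lemma, the estimate reduces to linear algebra.

### 4.1. A linear estimate

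For a variation $\dot x=(\dot\alpha,\dot\beta)$, put $\dot{\mathbf P}_r=\dot{\mathbf a}_r\mathbf b_r^T+\mathbf a_r\dot{\mathbf b}_r^T$.

**Lemma 4.1.** *Let $I,J\ge10$ and $R\le(I-1)(J-1)+1$, and let $x$ be generic. Let $0\le p<\min(q,R)$. Let $U\supseteq V$ be any space of $I\times J$ matrices of dimension $R+p$, and let $Z\subseteq\mathbb C^R$ be any subspace of dimension $R-p$. Define*
$$D=\Big\{\dot x:\ \sum_rc_r\dot{\mathbf P}_r\in U\ \text{ for all }\mathbf c\in Z\Big\},\qquad \delta=\dim D-2 .$$
*Then $\delta\le(\kappa-1)p$, where $\kappa=\max(10,d/q)$.*

**Proof.** Assume $I\le J$, and note that $q\ge I+J-2$. If $p=0$, Lemma 2.1(c) gives $\dot{\mathbf P}_r\in\langle\mathbf P_r\rangle$ for all $r$. Then $\dot\alpha\in\langle\alpha\rangle$ and $\dot\beta\in\langle\beta\rangle$, so $\delta=0$.

Let $p\ge1$ and put $\Lambda=U^\perp$, which has dimension $f=q-p\ge1$. Choose an echelon basis $\mathbf c^{(r)}$, $r\in G$, of $Z$, where the last nonzero entry of $\mathbf c^{(r)}$ is a $1$ in position $r$. Thus $|G|=R-p$. The space $D$ is defined by the equations
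$$E(\mathbf Q,r):\qquad\sum_{s\le r}c^{(r)}_s\big(\dot{\mathbf a}_s^T\mathbf Q\mathbf b_s+\mathbf a_s^T\mathbf Q\dot{\mathbf b}_s\big)=0,\qquad \mathbf Q\in\Lambda,\ r\in G,$$
and $\delta$ equals $d$ minus their rank.

Suppose that $\mathbf Q$ vanishes below row $i$ and to the right of column $j$. Then $E(\mathbf Q,r)$ involves no unknowns later than $\dot\alpha_{r+i}$ and $\dot\beta_{r+j}$. The coefficients of these two are
$$\mathbf e_i^T\mathbf Q\mathbf b_r\qquad\text{and}\qquad\mathbf a_r^T\mathbf Q\mathbf e_j. \tag{2}$$

**Case 1: $p\le J-3$.** Put $m=1+\min G$, so that $m\le p+1$. We first bound the part of $\dot x$ occurring in the first $m$ windows, and then the rest.

*The first windows.* For $\mathbf c\in\mathbb C^m\setminus\{0\}$, let $S_{\mathbf c}$ be the image of $\dot x\mapsto\sum_{r<m}c_r\dot{\mathbf P}_r$. We claim that
$$\dim\big(S_{\mathbf c}+\langle\mathbf P_m,\dots,\mathbf P_{R-1}\rangle\big)\ge R+I+J-3m\qquad\text{for all }\mathbf c\neq0. \tag{3}$$
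Since $\mathbf c$ ranges over a projective space, this is a Zariski open condition on $x$. One example therefore suffices.

Let $\xi_i=2^i$ for $i<I-1$ and $\eta_j=2^{(I-1)j}$ for $j<J-1$. Let $\mathbf g\in\mathbb C^I$ and $\mathbf g'\in\mathbb C^J$ be the coefficient vectors of $\prod(z-\xi_i)$ and $\prod(z-\eta_j)$. For $t\ge m$, put $\alpha_t=\sum_i\xi_i^t$ and $\beta_t=\sum_j\eta_j^t$. Choose the earlier entries, working backwards, so that $\mathbf g^T\mathbf a_r=\mathbf g'^T\mathbf b_r=1$ for $r<m$.

The products $\xi_i\eta_j$ are distinct and $R-m\le(I-1)(J-1)$, so $\mathbf P_m,\dots,\mathbf P_{R-1}$ are independent. They are annihilated by the map
$$\mathbf Y\longmapsto(\mathbf Y\mathbf g',\mathbf Y^T\mathbf g)\in\mathbb C^I/\langle\mathbf a_r:r<m\rangle\ \oplus\ \mathbb C^J/\langle\mathbf b_r:r<m\rangle .$$
This map sends $\sum c_r\dot{\mathbf P}_r$ to $(\sum c_r\dot{\mathbf a}_r,\sum c_r\dot{\mathbf b}_r)$, which can take any value. The target has dimension at least $I+J-2m$, and (3) follows.

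Return to generic $x$ and take $\mathbf c=\mathbf c^{(m-1)}$. By (3), the condition $\sum c_r\dot{\mathbf P}_r\in U$ has rank at least $I+J-3m-p$. It involves only the $I+J+2m-2$ unknowns of the first $m$ windows. The projection of $D$ to these unknowns thus has dimension at most $5m+p-2$.

*The remaining windows.* Let $J_0$ be minimal such that all $\mathbf Q\in\Lambda$ are supported in the first $J_0$ columns. Regard them as $I\times J_0$ matrices, and call the last row together with the last column the *border*. By Lemma 2.1(b), the members of $\Lambda$ vanishing on the border form a space of dimension at most $\max(0,(I-1)(J_0-1)-R)$.

Let $H$ be the space of matrices that are supported on the border and orthogonal to $\Lambda$. Then
$$\dim H\le\max(I+J_0-1,\ IJ_0-R)-f\le p+1-(J-J_0)\le J_0-2. \tag{4}$$
Let $H_1\subseteq\mathbb C^I$ consist of the members of $H$ supported in the last column. Let $H_2\subseteq\mathbb C^{J_0-1}$ be the image of $H$ when that column is deleted. Their dimensions add up to $\dim H$. The subspace $H_1$ is proper by the minimality of $J_0$, and $H_2$ is proper by (4).

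Let $\rho_r$ be the rank on $\Lambda$ of the two functionals (2), with $(i,j)=(I-1,J_0-1)$. A linear relation between them gives a member of $H$ whose last row, without the corner, is a multiple of the truncated $\mathbf b_r$. If that multiple is zero, then $\mathbf a_r\in H_1$. Hence $2-\rho_r$ is at most the number of true statements among "$\mathbf a_r\in H_1$" and "the truncated $\mathbf b_r$ lies in $H_2$". Lemma 2.1(a) gives
$$\sum_r(2-\rho_r)\le\dim H .$$

Consider the elements of $D$ that vanish on the first $m$ windows, and determine the pairs $(\dot\alpha_{r+I-1},\dot\beta_{r+J_0-1})$ successively for $r\ge m$. A pair has at most $2-\rho_r$ degrees of freedom if $r\in G$. It has at most two for each of the other $p-m+1$ indices. Finally, $J-J_0$ entries of $\dot\beta$ remain. By (4), the total is at most $2(p-m+1)+p+1$.

Adding the two bounds gives $\dim D\le3m+4p+1\le7p+4$. Thus $\delta\le7p+2\le9p$.

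**Case 2: $p\ge J-2$.** In particular $p\ge8$. For $\mathbf Q\ne0$, let $i(\mathbf Q)$ and $j(\mathbf Q)$ be the indices of its last nonzero row and column. There are three possibilities.

*(a) The difference $i(\mathbf Q)-j(\mathbf Q)$ is not constant on $\Lambda\setminus\{0\}$.* Choose $\mathbf Q_1,\mathbf Q_2\in\Lambda$ and a noninteger $\theta$ with
$$i(\mathbf Q_1)-j(\mathbf Q_1)>\theta>i(\mathbf Q_2)-j(\mathbf Q_2).$$
Give $\dot\alpha_t$ weight $t$ and $\dot\beta_t$ weight $t+\theta$. By (2) and Lemma 2.1(a), the heaviest unknown in $E(\mathbf Q_1,r)$ is $\dot\alpha_{r+i(\mathbf Q_1)}$ for all but at most $J-1$ values of $r$. In $E(\mathbf Q_2,r)$ it is $\dot\beta_{r+j(\mathbf Q_2)}$ for all but at most $I-1$ values.

These unknowns are distinct, so the rank is at least $2(R-p)-(I+J-2)$. Hence $\delta\le2p+2(I+J)-6\le9p$.

*(b) All nonzero members of some plane $\langle\mathbf Q_1,\mathbf Q_2\rangle\subseteq\Lambda$ have the same pair $(i,j)$.* Then the $i$th rows $\mathbf u_1^T,\mathbf u_2^T$ of $\mathbf Q_1,\mathbf Q_2$ are independent, and so are their $j$th columns $\mathbf v_1,\mathbf v_2$. Let $\rho_r$ now be the rank of the $2\times2$ matrix of the coefficients (2). Its determinant is $\mathbf a_r^T\boldsymbol\Delta\mathbf b_r$, where
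$$\boldsymbol\Delta=\mathbf v_2\mathbf u_1^T-\mathbf v_1\mathbf u_2^T$$
has rank 2. After scaling one entry to $1$, the entries of $\boldsymbol\Delta$ have transcendence degree at most $2(I+J)-5$ over $\mathbb Q$.

Let $\mathbf w$ be the last nonzero column of $\boldsymbol\Delta$, and let $i'$ index the last nonzero entry of $\mathbf w$. List the entries of $x$ with $\alpha$ first. Call an entry *dependent* if it is a rational function of $\boldsymbol\Delta$ and the preceding entries.

- If $\rho_r\le1$ and $\mathbf w^T\mathbf a_r\ne0$, then $\mathbf a_r^T\boldsymbol\Delta\mathbf b_r=0$ makes $\beta_{r+j(\boldsymbol\Delta)}$ dependent.
- If $\mathbf w^T\mathbf a_r=0$, then $\alpha_{r+i'}$ is dependent.
- If $\rho_r=0$, then $\mathbf w^T\mathbf a_r=0$ and $\boldsymbol\Delta\mathbf b_r=0$, so both entries are dependent.

At least $\sum_r(2-\rho_r)$ entries are therefore dependent. Since $x$ is generic, this number is at most $2(I+J)-5$.

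The equations $E(\mathbf Q_1,r)$, $E(\mathbf Q_2,r)$ are block triangular in the pairs $(\dot\alpha_{r+i},\dot\beta_{r+j})$, so their rank is at least $\sum_{r\in G}\rho_r$. Hence $\delta\le2p+3(I+J)-9\le8p+3\le9p$.

*(c) Neither (a) nor (b) holds.* Then $i(\mathbf Q)$ determines $j(\mathbf Q)$. The filtration of $\Lambda$ by $i(\mathbf Q)$ has steps of dimension at most one, since a larger step would give a plane as in (b). So $i(\mathbf Q)$ takes $f$ distinct values. It follows that $f\le I$, and that some nonzero $\mathbf Q\in\Lambda$ is supported in the leading $(I-f+1)\times(J-f+1)$ block.

Lemma 2.1(b) then gives $R<(I-f+1)(J-f+1)$, that is,
$$p+f=q>(f-1)(I+J-f+1)\ge(f-1)(J+1).$$
Thus $f\le1+p/10$ and $q\le5p/4$.

For this one $\mathbf Q$, the equations $E(\mathbf Q,r)$ have distinct last unknowns from $\dot\beta$, apart from at most $I-1$ values of $r$. Using $(3I+J)/2-3<q$ and $d\le\kappa q$, we obtain
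$$\delta\le d-(R-p)+I-1=\frac d2+p+\frac{3I+J}2-3\le\Big(\frac{5\kappa}8+\frac94\Big)p\le(\kappa-1)p.$$
The last inequality holds because $\kappa\ge10$. ∎

### 4.2. The main result

**Theorem 4.2.** *Let $I,J,K\ge10$ and $R\le(I-1)(J-1)+1$.*

*(i) The closure of the set of tensors having a Hankel PD with $R$ terms has dimension*
$$\min\big(IJK,\ R(K+2)+I+J-4\big).$$

*(ii) If $R\le(I-1)(J-1)$ and $R(K+2)+I+J-4<IJK$, then a generic Hankel PD with $R$ terms is essentially unique.*

**Proof.** Let $F$ be the map $(x,\mathbf C)\mapsto\mathcal T$, and write the dimension of its image as $d+KR-\varphi$. Let $(x,\mathbf C)$ be generic. Every irreducible component of $F^{-1}(\mathcal T)$ has dimension $\varphi+2$.

Take any component, and choose a point $(x',\mathbf C')$ of it with $\operatorname{td}(x',\mathbf C'\,|\,x,\mathbf C)=\varphi+2$. Adding the transcendence degree of $\mathcal T$ over $\mathbb Q$ shows that $(x',\mathbf C')$ is itself generic. In particular, the matrices $\mathbf P'_r=\mathbf P_r(x')$ are independent. So $x'$ and $\mathcal T$ determine $\mathbf C'$, and $\operatorname{td}(x'\,|\,x,\mathbf C)=\varphi+2$.

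Let $V'=V(x')$, $U=V+V'$ and $p=\dim U-R$. All slices lie in $V\cap V'$, which has dimension $R-p\ge1$. Hence $\operatorname{td}(\mathbf C\,|\,x,x')\le K(R-p)$. Since $\operatorname{td}(x',\mathbf C\,|\,x)=KR+\varphi+2$, we get
$$\varphi+2+Kp\le\operatorname{td}(x'\,|\,x). \tag{5}$$

Put $Z=\{\mathbf c:\sum c_r\mathbf P'_r\in V\}$. This space has dimension $R-p$ and a basis over $\mathbb Q(x,x')$. For a vector $\mathbf c$ of that basis, write $\sum c_r\mathbf P'_r=\sum\gamma_r\mathbf P_r$. Applying a derivation of $\mathbb Q(x,x')$ over $\mathbb Q(x)$ gives
$$\sum c_r\dot{\mathbf P}'_r=\sum\dot\gamma_r\mathbf P_r-\sum\dot c_r\mathbf P'_r\in U .$$
These derivations form a space of dimension $\operatorname{td}(x'\,|\,x)$, and they are determined by their values $\dot x'$. Lemma 4.1, applied at $x'$, therefore yields
$$\operatorname{td}(x'\,|\,x)\le(\kappa-1)p+2\qquad\text{if }p<q. \tag{6}$$
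For $p=q$ we use the trivial bound $d+2$. Together with (5), this gives
$$0\le\varphi\le\begin{cases}(\kappa-1-K)p,&p<q,\\ d-Kq,&p=q.\end{cases} \tag{7}$$

If $Kq\ge d$, then $\kappa\le K$, and (7) gives $\varphi=0$. If $Kq<d$, then $\kappa=d/q>K$, and (7) gives $\varphi\le d-Kq$. So the dimension in (i) is at least the stated minimum. The opposite inequality is clear.

In (ii) we have $Kq>d$, and (7) forces $p=0$. Thus $V'=V$. By Proposition 3.1, $(x',\mathbf C')$ is a rescaling of $(x,\mathbf C)$. The set of rescalings is closed and defined over $\mathbb Q(x,\mathbf C)$, so it contains the chosen component. The component was arbitrary, which proves (ii). ∎

**Corollary 4.3.** *Let $10\le K\le\min(I,J)$ and*
$$R^*=\Big\lceil\frac{IJK-I-J+4}{K+2}\Big\rceil .$$
*A generic $I\times J\times K$ tensor has a Hankel PD with $R$ terms if and only if $R\ge R^*$. A generic Hankel PD is essentially unique for every $R<R^*$, and it is not unique for $R>R^*$.*

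**Proof.** Assume $I\le J$. For $R=(I-1)(J-1)+1$ we have $q=I+J-2$ and
$$d-Kq\ge d-Iq=(J-I)(I-1)\ge0 .$$
Hence $R^*\le(I-1)(J-1)+1$, and Theorem 4.2 applies to every $R\le R^*$. For $R>R^*$, we can pad with zero columns of $\mathbf C$, and there are more parameters than tensor entries. ∎

### 4.3. Cubic tensors

For $I=J=K=n$ we have $R^*=(n-1)^2+1$, and at this value the number of parameters is exactly $n^3$. Counting alone does not decide this case.

**Theorem 4.4.** *Let $n\ge10$. A generic Hankel PD of an $n\times n\times n$ tensor is essentially unique if and only if $R\le(n-1)^2$.*

**Proof.** Only $R=(n-1)^2+1$ remains. Here $q=2n-2$, $d=nq$ and $\kappa=n$.

Let $F_0$ be the restriction of $F$ to parameters for which the last row of $\mathbf C$ is $(\lambda,0,\dots,0)$. Let $\varphi_0+2$ be its generic fibre dimension. We repeat the proof of Theorem 4.2 for $F_0$, with $n-1$ free slices. In place of (5) we obtain
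$$\varphi_0+2+(n-1)p\le\operatorname{td}(x'\,|\,x).$$
If $p<q$, then (6) gives $\varphi_0=0$. If $p=q$, we use the last slice, which shows that $\mathbf P'_0\parallel\mathbf P_0$. Hence $\operatorname{td}(x'\,|\,x)\le d+2-(2n-2)=(n-1)q+2$, and again $\varphi_0=0$.

The image of $F_0$ thus has dimension $d+(n-1)R+1=(n-1)n^2+2n-1$. It is therefore dense in the irreducible variety $X$ of tensors whose last slice has rank at most one.

Let $\mathcal T$ be the image under $F_0$ of generic parameters $(x,\mathbf C)$. Reversal preserves $X$. So $\mathcal T$ has a second Hankel PD, in which the last row of $\mathbf C$ is $(0,\dots,0,\lambda')$ with $\lambda'\ne0$.

By Lemmas 2.1(c) and 2.2, in any Hankel PD of $\mathcal T$ near $(x,\mathbf C)$ the last slice is a multiple of the first term. Near this point, the fibres of $F$ and $F_0$ therefore agree. After fixing $\alpha_0$ and $\beta_0$, the point $(x,\mathbf C)$ is isolated in its fibre under $F$. The map $F$ is then a holomorphic map between spaces of dimension $n^3$, so it sends every neighbourhood of $(x,\mathbf C)$ onto a neighbourhood of $\mathcal T$.

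Consequently, all parameters near the second decomposition give tensors that also have a decomposition near the first. The two are not rescalings of each other, because $|c_{n-1,0}|>|c_{n-1,R-1}|$ holds for only one of them. Uniqueness thus fails on a nonempty Euclidean open set, and hence generically. ∎

## 5. Computation of PDs with Two Hankel Matrix Factors

### 5.1. The relaxed linear system

The method of [9, Section 6.2] treats the products $\alpha_s\beta_t$ as independent unknowns. For non-banded Hankel factors, keeping only the products that occur, this amounts to solving
$$\mathbf Y_r\in V\quad(0\le r<R),\qquad\pi_1\mathbf Y_r=\pi_0\mathbf Y_{r+1}\quad(0\le r<R-1). \tag{8}$$

**Proposition 5.1.** *Let $R\ge2$, and let the $\mathbf P_r$ be independent. The solutions of (8) are exactly the multiples of $(\mathbf P_r)_r$ if and only if*
$$\pi_0\mathbf P_0,\ \dots,\ \pi_0\mathbf P_{R-1},\ \pi_1\mathbf P_{R-1} \tag{9}$$
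*are independent. For generic $x$, this is equivalent to $R<(I-1)(J-1)$.*

**Proof.** Identify $V$ with the polynomials of degree less than $R$, through $z^r\mapsto\mathbf P_r$. Let $N$ be the kernel of the map sending $1,z,\dots,z^R$ to the matrices (9). Then (8) asks for polynomials $y_r$ of degree less than $R$ with $zy_r-y_{r+1}\in N$.

If $N=0$, then $y_{R-1}=z^{R-1}y_0$, so $y_0$ is constant and $y_r=z^ry_0$.

Otherwise take a nonzero $\nu\in N$. If $\deg\nu=R$, the remainders $y_r=z^{r+1}\bmod\nu$ give a further solution. If $\deg\nu<R$, then so does $(0,\dots,0,\nu)$.

Finally, (9) lists the terms generated by $x$ in format $(I-1)\times(J-1)$ with $R+1$ windows. The generic statement follows from Lemma 2.1(b). ∎

The relaxation can therefore destroy uniqueness. For $I,J\ge3$ and $R=(I-1)(J-1)$, system (8) has spurious solutions, although $V$ generically determines the factors by Proposition 3.1.

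### 5.2. Tensors with fewer slices than terms

**Proposition 5.2.** *Let $1\le t<\min(I,J)$ and*
$$R\le\min\big((K-1)t+1,\ (I-t)(J-t)-t\big). \tag{10}$$
*Then a generic Hankel PD with $R$ terms is essentially unique. It can be computed from $\mathcal T$ by solving linear systems of polynomial size.*

**Proof.** Put $R'=R+t-1$. Let $\widetilde{\mathbf P}_0,\dots,\widetilde{\mathbf P}_{R'-1}$ be the terms generated by the same $x$ in format $(I-t+1)\times(J-t+1)$, and let $\widetilde V$ be their span. For $0\le s<t$, the submatrix of $\mathbf T_k$ of this size starting at position $(s,s)$ is
$$\sum_r c_{kr}\widetilde{\mathbf P}_{r+s}.$$
Its coefficient vector is that of the polynomial $z^sc_k(z)$, where $c_k(z)=\sum_rc_{kr}z^r$.

For generic $\mathbf C$, these $Kt$ vectors span $\mathbb C^{R'}$. Indeed, by the first bound in (10), they do so for $c_k(z)=z^{\min(kt,R-1)}$. The submatrices therefore span $\widetilde V$.

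The second bound in (10) says that $R'<(I-t)(J-t)$. By Proposition 5.1, system (8) for $\widetilde V$ returns the $\widetilde{\mathbf P}_r$ up to one common scalar (the case $R'=1$ is trivial). Their rows and columns give all ratios of consecutive entries of $\alpha$ and $\beta$. Then $\mathbf C$ follows from the linear system (1).

For any other Hankel PD of $\mathcal T$ with $R$ terms, the corresponding $R'$ small terms span a space containing $\widetilde V$, and hence equal to it. They solve the same system (8), so that decomposition is a rescaling. ∎

For $I=J=K=n$, take $t=\lfloor\gamma n\rfloor$ with $\gamma=(3-\sqrt5)/2\approx0.382$. Since $(1-\gamma)^2=\gamma$, the bound (10) becomes $\gamma n^2-O(n)$. The table evaluates the bounds, with the best $t$ in (10).

| $n$ | 10 | 30 | 50 | 100 |
|---|---|---|---|---|
| Generic tensor rank [7] | 36 | 307 | 845 | 3356 |
| Computable by Proposition 5.2 | 32 | 320 | 932 | 3763 |
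| Uniqueness threshold, Theorem 4.4 | 81 | 841 | 2401 | 9801 |

## 6. Conclusion

For $10\le K\le\min(I,J)$, two non-banded Toeplitz or Hankel factors make a generic polyadic decomposition unique whenever it has fewer parameters than the tensor has entries. The same count gives the number of terms that a generic tensor needs. For cubic tensors with $n\ge10$ the threshold is exactly $(n-1)^2$, and for large $n$ linear algebra recovers generic decompositions beyond the generic rank.

We have not determined the threshold when a dimension is below 10. For $K>\min(I,J)$, we have not decided uniqueness in the range $(I-1)(J-1)<R<IJ$. The case of equality in the parameter count is settled only for cubic tensors. Sensitivity to noise, and efficient recovery between $0.382n^2$ and $(n-1)^2$ terms, also remain to be studied.
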